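\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{The Minimax Subsampled Davis--Kahan Bound under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric $p\times p$ matrix of rank $d$, coherence $\mu$ and smallest nonzero singular value $\delta$ is perturbed by an arbitrary symmetric matrix $E$, and each column is revealed with probability $\alpha$. Qing showed that if $\alpha\gtrsim\max\{\mu d\log p/p,\|E\|_2^2/\delta^2\}$, the eigenspace can be estimated with $\alpha^{-1/2}$ times the Davis--Kahan error. We remove both conditions and determine the optimal error. If $s_k^2$ is the mean of the $k$ largest squared singular values of $E$, the expected squared $\sin\Theta$ error of our estimator is at most a constant times
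$d\delta^{-2}(s_d^2+s_{\lfloor p/\mu\rfloor}^2/\alpha)+d(1-\alpha)^{p/(7\mu d)}$.
The bound contains no logarithm and no condition number. For $\mu\ge4$ we prove a matching minimax lower bound at every sampling rate and noise level, up to absolute constants in front and in the exponent. Qing's estimator attains this bound under the noise condition above and can fail completely without it. Ours deletes a few sampled columns, and a variant of it has the same cost as Qing's up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

The theorems of Davis and Kahan \cite{dk} and Wedin \cite{wedin} bound the rotation of a spectral subspace by the size of the perturbation divided by a gap. Yu, Wang and Samworth \cite{yws} gave the form most used in statistics. For a signal of rank $d$, Luo, Han and Zhang \cite{lhz} showed that only the $d$ largest singular values of the perturbation matter. Such bounds underlie the analysis of spectral clustering \cite{lr} and of many other spectral methods.

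When the matrix is too large to read, a natural remedy is to use a uniform sample of its columns. Under incoherence, Gittens \cite{gittens} and Chiu and Demanet \cite{cd} bounded the error of the resulting Nystr\"om and skeleton approximations. Homrighausen and McDonald \cite{hm} bounded subspace errors conditionally on the sample. Bhattacharjee, Musco and Rutkowski \cite{bmr} recently obtained nearly optimal residual guarantees for eigenvectors. Under uniform sampling their error is measured against the largest entry of the whole matrix, rather than against the noise.

The closest work is that of Qing \cite{qing}. Let $\hat\Sigma=\Sigma+E$, where $\Sigma$ has rank $d$, eigenvectors $V$ of coherence $\mu$, and smallest nonzero singular value $\delta$. Keep each column with probability $\alpha$, and let $\hat V_H$ hold the top $d$ left singular vectors of the sample. Theorem~3.4 of \cite{qing} states that, with probability at least $1-p^{-2d}-dp^{-2}$,
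\begin{equation}\label{eq:qing}
\min_{O^\top O=I}\|\hat V_HO-V\|_F^2\le\frac{16\min\{d\|E\|_2^2,\|E\|_F^2\}}{\alpha\delta^2}
\quad\text{if}\quad
\alpha\ge\max\Big\{\frac{16\mu d\log p}{p},\frac{8\|E\|_2^2}{\delta^2}\Big\}.
\end{equation}
At a fixed signal-to-noise ratio this requires a constant fraction of all columns. One can sometimes do better by combining \cite{lhz} with norm bounds for random column submatrices \cite{rv,tropp12}. That route pays a logarithm and depends on the heaviest columns of $E$. A few heavy columns can indeed destroy $\hat V_H$ (Remark~\ref{rem:fail}), so a sharper analysis of that estimator cannot settle the problem.

We determine the optimal trade-off. Let $s_k^2$ be the mean of the $k$ largest squared singular values of $E$, and let $m=\lfloor p/\mu\rfloor$. Theorem~\ref{thm:main} replaces the bound in \eqref{eq:qing} by a constant times
\begin{equation}\label{eq:rate}
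\cR=\frac{d}{\delta^2}\Big(s_d^2+\frac{s_m^2}{\alpha}\Big),
\end{equation}
plus a term that is exponentially small in $\alpha p/(\mu d)$. The first part of $\cR$ is the full-data bound of \cite{lhz}. Only the second part is divided by $\alpha$, and $s_m^2$ can be smaller than $s_d^2$ by the factor $m/d$. The theorem holds for $\hat V_H$ under the noise condition in \eqref{eq:qing}, and for a new estimator under no condition. Theorem~\ref{thm:lower} shows that no estimator does better, and Theorem~\ref{thm:fast} attains the bound at a cost nearly linear in the size of the sample.

Several ideas in the proofs are borrowed. Deleting a few columns to control the norm of a random matrix, through inequalities of Grothendieck type, appears in \cite{tropp09,llv}. A related stability property is proved in \cite{dkp}. Lemma~\ref{lem:noise} belongs to this line and uses Nesterov's rounding \cite{nesterov}. Reducing coherence by downweighting a few vectors appears in \cite{cohen}, and averaging spectral projectors in \cite{fan}. Our fast algorithm adapts the matrix-power filters of robust statistics \cite{jlst,dkpp}. The main new step is Lemma~\ref{lem:prune}, which shows that a simple deletion rule suppresses the noise without erasing the signal, whatever its condition number.

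Section~\ref{sec:setup} defines the estimator and Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:practice} treats sample size, running time and block models, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:setup}

Let $\Sigma=V\Lambda V^\top$, where $V\in\RR^{p\times d}$ satisfies $V^\top V=I_d$ and $\Lambda$ is diagonal with entries of modulus at least $\delta>0$. Write $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. Fix $\mu\in[1,p/d]$ such that
\[
\|V\|_{2,\infty}^2\le\ell:=\mu d/p .
\]
The noise $E$ is deterministic and symmetric, and $\hat\Sigma=\Sigma+E$. Let $D=\diag(\zeta_1,\dots,\zeta_p)$ with independent $\zeta_i\sim\mathrm{Bernoulli}(\alpha)$, where $0<\alpha\le1$. We observe $D$ and $H=\hat\Sigma D$, so unsampled columns are stored as zeros. The loss of $U\in\RR^{p\times d}$ with orthonormal columns is
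\[
\Delta(U)=\|\sin\Theta(U,V)\|_F^2=\|(I-UU^\top)V\|_F^2=\tfrac12\|UU^\top-VV^\top\|_F^2 .
\]
It satisfies $\Delta(U)\le d$ and $\Delta(U)\le\min_{O^\top O=I}\|UO-V\|_F^2\le2\Delta(U)$.

All projectors are orthogonal, ties among singular vectors are broken arbitrarily, and $c,C$ denote positive absolute constants. Table~\ref{tab:notation} lists the remaining symbols. Note that $d\le m\le p$ and $\ell m\le d$.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{llll}
\toprule
$\sigma_j(\cdot)$ & $j$-th largest singular value & $m$ & $\lfloor p/\mu\rfloor$\\
$s_k(N)$ & $(k^{-1}\sum_{j\le k}\sigma_j(N)^2)^{1/2}$ & $s_k$ & $s_k(E)$\\
$\cR$ & the rate \eqref{eq:rate} & $\kappa$ & $d(1-\alpha)^{1/(7\ell)}$\\
\bottomrule
\end{tabular}
\end{table}

Algorithm~\ref{alg:prune} repeats the truncated SVD. In each round a column is charged its leverage in the leading right singular space, and it is deleted once its total charge reaches one. For $T=1$ the output is Qing's estimator $\hat V_H$.

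\begin{algorithm}[ht]
\caption{Pruned column SVD}\label{alg:prune}
\begin{algorithmic}[1]
\State \textbf{Input:} $H$, $D$, $d$, $\alpha$, $\mu$
\State Set $T=\lceil\alpha/(32\ell)\rceil$ and $D_1=D$
\For{$t=1,\dots,T$}
\State Let $P_t$ project onto the top $d$ left singular vectors of $H_t=HD_t$
\State Let $\Pi_t$ project onto the row space of $P_tH_t$
\State Obtain $D_{t+1}$ from $D_t$ by zeroing every entry $i$ with $\sum_{u\le t}(\Pi_u)_{ii}\ge1$
\EndFor
\State \textbf{Return:} the top $d$ eigenvectors $\tilde V$ of $T^{-1}\sum_{t\le T}P_t$
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

\subsection{Preliminary Lemmas}

Instead of requiring the sample to preserve every direction of $V$, we count the directions that it loses. Let $r_0$ be the number of eigenvalues of $V^\top DV$ below $\alpha/2$.

\begin{lem}\label{lem:cover}
We have $\EE r_0\le\kappa$. Moreover, if $K$ is diagonal and $0\preceq K\preceq D$, then $V^\top K^2V$ has at most $r_0+(4\ell/\alpha)\tr(D-K^2)$ eigenvalues below $\alpha/4$.
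\end{lem}

Sampling need not reduce $\|E\|_2$ at all. It does reduce the noise along directions that are spread over many columns. For a fixed projector $P$ of rank $d$, put
\begin{equation}\label{eq:aF}
a=\|PED\|_F,\qquad
F=\sup\big\{\|ED\Pi^{1/2}\|_F^2:\ 0\preceq\Pi\preceq I,\ \tr\Pi\le d,\ \max_i\Pi_{ii}\le64\ell/\alpha\big\}.
\end{equation}
The next two lemmas do not require $E$ to be symmetric.

\begin{lem}\label{lem:noise}
For every fixed $N\in\RR^{p\times p}$ there is a random variable $\Psi_N\ge0$ with $\EE\Psi_N\le13\alpha\|N\|_F^2$ such that
\begin{equation}\label{eq:flat}
\|ND\Pi^{1/2}\|_F^2\le4\alpha\|N\|_2^2\tr\Pi+\Psi_N\max_i\Pi_{ii}\qquad\text{for all }\Pi\succeq0 .
\end{equation}
Consequently $\EE(a^2+F)\le Cd(\alpha s_d^2+s_m^2)$.
\end{lem}

The third lemma is deterministic. We state it for a general signal $LV^\top$, as needed in Section~\ref{sec:cost}.

\begin{lem}\label{lem:prune}
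Let $L\in\RR^{p\times d}$ have at most $r_1$ of its $d$ singular values below $\delta$, and let $P$ be a projector of rank $d$ with $PL=L$. The output of Algorithm~\ref{alg:prune} on $H=(LV^\top+E)D$ satisfies
\[
\|(I-\tilde V\tilde V^\top)P\|_F^2\le12(r_0+r_1)+\frac{144(a^2+F)}{\alpha\delta^2}.
\]
\end{lem}

The last lemma adapts Wedin's residual argument \cite{wedin} to a sample that has lost some directions. Here $P=VV^\top$.

\begin{lem}\label{lem:wedin}
Let $K$ be diagonal with $0\preceq K\preceq D$, let $\beta\ge\alpha/4$, and let $r$ be the number of eigenvalues of $V^\top K^2V$ below $\beta$. Let $\Omega$ project onto the top $k$ left singular vectors of $\hat\Sigma K$. If $\sigma_{k+1}(\hat\Sigma K)\le\delta\sqrt\beta/2$, then
\[
\|(I-\Omega)V\|_F\le\frac43\Big(\sqrt r+\frac{\sqrt F+a/2}{\delta\sqrt\beta}\Big).
\]
\end{lem}

\subsection{Main Theorem}

\begin{thm}\label{thm:main}
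Let $\alpha\in(0,1]$, and let $\hat V$ be either
\begin{itemize}
\item[(A)] the output $\tilde V$ of Algorithm~\ref{alg:prune}, with no further assumption; or
\item[(B)] the matrix $\hat V_H$ of the top $d$ left singular vectors of $H$, provided $\alpha\ge8\|E\|_2^2/\delta^2$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(i)] $\displaystyle\EE\Delta(\hat V)\le\frac{Cd}{\delta^2}\Big(s_d^2+\frac{s_m^2}{\alpha}\Big)+12\,d\,(1-\alpha)^{p/(7\mu d)}=C\cR+12\kappa$.
\item[(ii)] For every $\nu>0$, with probability at least $1-\kappa-2e^{-\nu}$,
\[
\Delta(\hat V)\le C\cR+\frac{C\nu}{\alpha\delta^2}\Big(\|EV\|_{2,\infty}^2+\frac{\ell}{\alpha}\|E\|_2^2\Big).
\]
\item[(iii)] With probability at least $1-\kappa$, $\Delta(\hat V)\le Cd\,s_d(ED)^2/(\alpha\delta^2)$. In case (B) one may take $C=8$ here.
\end{itemize}
\end{thm}

To state the converse, call $\varepsilon_1\ge\dots\ge\varepsilon_p\ge0$ a \emph{noise profile} if $k\varepsilon_k^2$ is nondecreasing in $k$. The sequence $(s_k(N))_k$ of any matrix $N$ is a noise profile. Let $\mathcal C$ be the class of all pairs $(\Sigma,E)$ as in Section~\ref{sec:setup}, with given $p,d,\mu,\delta$, such that $s_k(E)\le\varepsilon_k$ for every $k$.

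\begin{thm}\label{thm:lower}
For every noise profile, every $4\le\mu\le p/d$ and every $\alpha\in(0,1]$, each possibly randomized estimator $\hat V$ based on $(D,H)$ satisfies
\[
\sup_{\mathcal C}\EE\Delta(\hat V)\ge c\,d\min\Big\{1,\frac{\varepsilon_d^2+\varepsilon_m^2/\alpha}{\delta^2}\Big\}+c\,d\,(1-\alpha)^{4p/(\mu d)} .
\]
\end{thm}

Since $\Delta\le d$, the two theorems match term by term, up to absolute constants in front and in the exponent. Algorithm~\ref{alg:prune} achieves this without knowing $\delta$ or the noise profile.

\begin{rem}[On the comparison with \eqref{eq:qing}]\label{rem:compare}
Under the conditions in \eqref{eq:qing} we have $\kappa\le dp^{-16/7}$. Also $d\,s_d(ED)^2\le\min\{d\|E\|_2^2,\|E\|_F^2\}$. So part (iii) in case (B) already contains \eqref{eq:qing}, with the same constant. The gain lies in parts (i) and (ii). Since $m\ge p/(2\mu)$,
\[
\delta^2\cR\le\min\{d\|E\|_2^2,\|E\|_F^2\}+\frac1\alpha\min\Big\{d\|E\|_2^2,\frac{2\mu d}{p}\|E\|_F^2\Big\}.
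\]
Thus the factor $1/\alpha$ in \eqref{eq:qing} disappears as soon as $\alpha p\ge\mu\max\{d,\|E\|_F^2/\|E\|_2^2\}$. For noise with a flat spectrum the factor remains, and Theorem~\ref{thm:lower} shows that it must. Finally, \cite[Theorem~5]{lhz} gives $\Delta(\hat V_H)\le8d\,s_d(ED)^2/(\alpha\delta^2)$ on the event $r_0=0$. Part (iii) shows that $\tilde V$ retains this guarantee up to a constant.
\end{rem}

\begin{rem}[On the need for pruning]\label{rem:fail}
Let $p$ be even and $\alpha\ge6/p$. Take $\Sigma=vv^\top$, where $v$ equals $\sqrt{2/p}$ on the first $p/2$ coordinates and vanishes elsewhere. Let $E$ be diagonal, with its last $\lceil2/\alpha\rceil$ entries equal to $2\sqrt\alpha$ and the others zero. Then $d=\delta=1$, $\mu=2$, $\|E\|_2^2=4\alpha$, $\|E\|_F^2\le12$, and $HH^\top=\|Dv\|_2^2vv^\top+E^2D$. By Markov's inequality, $\|Dv\|_2^2<4\alpha$ with probability at least $3/4$. Independently, $ED\ne0$ with probability at least $1-e^{-2}$. On both events $\hat V_H\perp v$. Hence
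\[
\EE\Delta(\hat V_H)\ge0.6,\qquad\text{whereas}\qquad\EE\Delta(\tilde V)\le C\Big(\alpha+\frac1{\alpha p}\Big).
\]
In particular, the condition in case (B) cannot be relaxed by a factor of $32$.
\end{rem}

\section{Practical Implications}\label{sec:practice}

Let $0<\eta\le c$ and suppose $\varepsilon_d^2\le c\eta\delta^2$, so that accuracy $\EE\Delta\le\eta d$ is attainable from the full matrix. For $\mu\ge4$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the least expected number of columns $\alpha p$ giving this accuracy throughout $\mathcal C$ is of order
\[
\min\Big\{p,\ \mu d\log\frac1\eta+\frac{p\,\varepsilon_m^2}{\eta\delta^2}\Big\}.
\]
The constraints $\|E\|_2\le\varepsilon$ and $\|E\|_F\le\phi$ correspond to $\varepsilon_k=\min\{\varepsilon,\phi/\sqrt k\}$. Then $p\,\varepsilon_m^2\asymp\min\{p\varepsilon^2,\mu\phi^2\}$, so the number of columns stays bounded as $p$ grows. By comparison, \eqref{eq:qing} asks for at least $8p\varepsilon^2/\delta^2$ columns.

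\subsection{Computational Cost}\label{sec:cost}

As in \cite{qing}, we treat a rank-$k$ truncated SVD of a $p\times n$ matrix as an exact operation of cost $O(kpn)$. The expected cost of $\hat V_H$ is then $O(\alpha dp^2)$, and Algorithm~\ref{alg:prune} performs $T$ such decompositions. If $\delta$ is known, Algorithm~\ref{alg:fast} avoids this overhead. It uses one sample to find a subspace of dimension $O(d\log^2p)$ that nearly contains $V$, and prunes a second sample inside that subspace. The two samples together read each column with probability at most $2\alpha$.

\begin{algorithm}[ht]
\caption{Fast pruned column SVD}\label{alg:fast}
\begin{algorithmic}[1]
\State \textbf{Input:} independent samples $(D,\hat\Sigma D)$ and $(D',\hat\Sigma D')$ of rate $\alpha$; $d$, $\mu$, $\delta$
\State Set $\theta=\alpha\delta^2/16$ and $w_i=\zeta_i$; let $q$ be the least odd integer $\ge\max\{3,\log_2p\}$
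\State Let $\Omega_0$ project onto the top $2d$ left singular vectors of $\hat\Sigma D$
\State Maintain $z_i=(I-\Omega_0)\hat\Sigma e_i$ for sampled $i$, and write $M=\sum_iw_iz_iz_i^\top$
\While{$\|M\|_2>\theta$ and fewer than $C\log^2p$ passes have been made}
\State Draw $G\in\RR^{g\times p}$ with independent $N(0,1/g)$ entries, where $g=\lceil C\log p\rceil$
\State Set $x_i=\frac32\|GM^{(q-1)/2}z_i\|_2^2$ and $\tilde\Phi=\sum_iw_ix_i$
\If{$\sum_{j\le2d}\sigma_j(M)^q\ge\tilde\Phi/100$}
\State Enlarge $\Omega_0$ by those top $2d$ eigenvectors of $M$ whose eigenvalue is nonzero
\Else
\State Set $w_i\gets w_i(1-\lambda x_i)_+$, with $\lambda>0$ such that the new $\sum_iw_ix_i$ is $\tilde\Phi/4$
\EndIf
\EndWhile
\State Let $\Omega$ project onto the top $\rank(\Omega_0)$ left singular vectors of $\hat\Sigma\diag(\sqrt{w_i})$
\State \textbf{Return:} the output $\check V$ of Algorithm~\ref{alg:prune} on $\Omega\hat\Sigma D'$
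\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fast}
If $2d\le p$ and $\alpha\ge d/p$, then $\EE\Delta(\check V)\le C(\cR+\kappa)+p^{-10}$, and the expected cost of Algorithm~\ref{alg:fast} is $O\big(\alpha p^2(d\log^2p+\log^4p)\big)$.
\end{thm}

\subsection{Application to Perturbed Stochastic Block Models}

Let $A$ be the adjacency matrix of a stochastic block model with edge probabilities $\Sigma=\rho ZB_0Z^\top$. Here $Z\in\{0,1\}^{p\times d}$ is the membership matrix and $B_0\in[0,1]^{d\times d}$ is a fixed invertible symmetric matrix. Assume that $\rho p\ge\log p$ and that each community holds at least a known constant fraction of the nodes, so that $\mu=O(1)$. We sample the columns of $\hat\Sigma=A+\Xi$, where the symmetric matrix $\Xi$ may depend on $A$ but not on $D$.

\begin{cor}\label{cor:sbm}
Suppose $\|\Xi\|_F^2\le\rho p^2$. With probability at least $1-1/p$ over $A$, the expected fraction of nodes misclustered by exact $k$-means, with $d$ clusters, on the rows of $\tilde V$ is
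\[
O\Big(\frac{\|\Xi\|_2^2}{\rho^2p^2}+\frac1{\alpha\rho p}\Big)\qquad\text{for every }\alpha\in(0,1].
\]
\end{cor}

The hypothesis allows as many edge insertions and deletions as the graph has edges, up to a constant. Their effect is not amplified by subsampling. If $\|\Xi\|_2=\gamma\rho p$ for a small constant $\gamma$, then $O(1/(\gamma^2\rho))$ columns give error $O(\gamma^2)$. The bound \eqref{eq:qing} would need order $\gamma^2p$ columns to apply, and order $p$ columns to give that error.

\section{Conclusion}\label{sec:conclusion}

Column sampling adds $ds_m^2/(\alpha\delta^2)$ to the squared Davis--Kahan bound, together with an exponentially small term for missed directions, and neither addition can be avoided. Our optimality statement concerns the expected loss under Bernoulli sampling with $\mu\ge4$. We have not optimized the constants, do not claim that the tail bound in Theorem~\ref{thm:main}(ii) is sharp, and report no numerical experiments.

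\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
If $\alpha=1$ then $r_0=0$, so let $\alpha<1$ for the first claim. Put $u_i=V^\top e_i$ and $Y=V^\top DV=\sum_i\zeta_iu_iu_i^\top$. The function $g(s)=\log(1-\alpha+\alpha e^{-s})$ is convex and $g(0)=0$. Since $\|u_i\|_2^2\le\ell$, for $s>0$ and $u_i\ne0$ we have
\[
\log\EE\exp\big(-\tfrac s\ell\zeta_iu_iu_i^\top\big)=g\big(s\|u_i\|_2^2/\ell\big)\frac{u_iu_i^\top}{\|u_i\|_2^2}\preceq\frac{g(s)}{\ell}u_iu_i^\top .
\]
Independent symmetric random matrices satisfy $\EE\tr\exp(\sum_iX_i)\le\tr\exp(\sum_i\log\EE e^{X_i})$ \cite[Lemma~3.4]{tropp12}. As $\sum_iu_iu_i^\top=I_d$, this gives
\[
\EE r_0\le e^{s\alpha/(2\ell)}\,\EE\tr e^{-sY/\ell}\le d\exp\big\{(s\alpha/2+g(s))/\ell\big\}.
\]
The infimum of $s\alpha/2+g(s)$ over $s>0$ is minus the binary relative entropy $\mathrm{kl}(\alpha/2,\alpha)$. Integrating $\partial_x\mathrm{kl}(\alpha/2,x)=(x-\alpha/2)/(x(1-x))$ and substituting $x=\alpha y$ gives
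\[
\mathrm{kl}(\alpha/2,\alpha)=\int_0^1\Big(1-\frac1{2y}\Big)_+\frac{\alpha}{1-\alpha y}\,dy\ge\frac{1-\log2}{2}\log\frac1{1-\alpha}.
\]
The last step is Chebyshev's integral inequality for two nondecreasing functions. Since $(1-\log2)/2>1/7$, we obtain $\EE r_0\le\kappa$.

For the second claim, $Y-V^\top K^2V$ is positive semidefinite with trace at most $\ell\tr(D-K^2)$. So no ordered eigenvalue increases in passing from $Y$ to $V^\top K^2V$, and the total decrease is at most $\ell\tr(D-K^2)$. An eigenvalue that moves from at least $\alpha/2$ to below $\alpha/4$ uses more than $\alpha/4$ of this total.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
We may assume $N\ne0$. Let $n_i$ be its columns and put $\lambda=2\alpha\|N\|_2^2$.

\step{Step 1: Bounded vectors.}
Let $\Psi_0=\sup_{\|y\|_\infty\le1}(\|NDy\|_2^2-\lambda\|y\|_2^2)$ and $h(s)=\max_{|y|\le1}(2ys-\lambda y^2)$. The function $h$ is $2$-Lipschitz and $0\le h(s)\le s^2/\lambda$. Hence $\alpha\sum_ih(\langle v,n_i\rangle)\le\|v\|_2^2/2$ for all $v$. Using $\|z\|_2^2=\sup_v(2\langle v,z\rangle-\|v\|_2^2)$, we get
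\[
\Psi_0=\sup_v\Big\{\sum_i\zeta_ih(\langle v,n_i\rangle)-\|v\|_2^2\Big\}\le\sup_v\Big\{\sum_i(\zeta_i-\alpha)h(\langle v,n_i\rangle)-\tfrac12\|v\|_2^2\Big\}.
\]
Let $\xi_i$ be independent uniform signs. Symmetrization and then contraction give
\begin{align*}
\EE\Psi_0&\le2\EE\sup_v\Big\{\sum_i\xi_i\zeta_ih(\langle v,n_i\rangle)-\tfrac14\|v\|_2^2\Big\}\\
&\le2\EE\sup_v\Big\{2\Big\langle v,\sum_i\xi_i\zeta_in_i\Big\rangle-\tfrac14\|v\|_2^2\Big\}
=8\,\EE\Big\|\sum_i\xi_i\zeta_in_i\Big\|_2^2=8\alpha\|N\|_F^2 .
\end{align*}
Contraction remains valid with the quadratic term present. Indeed, treat one sign $\xi_i$ with $\zeta_i=1$ at a time, and collect all other terms in $f(v)$. Twice the average over $\xi_i$ equals
\[
\sup_{v,v'}\{f(v)+f(v')+h(\langle v,n_i\rangle)-h(\langle v',n_i\rangle)\}\le\sup_{v,v'}\{f(v)+f(v')+2|\langle v-v',n_i\rangle|\},
\]
and the absolute value can be dropped by symmetry in $v,v'$.

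\step{Step 2: Rounding.}
Let $\Pi\succeq0$ have diagonal entries at most one. Following \cite{nesterov}, draw $x\sim N(0,\Pi)$ and put $y_i=\sqrt{\Pi_{ii}}\operatorname{sign}(x_i)$. Then $\|y\|_\infty\le1$ and $\|y\|_2^2=\tr\Pi$. For nonzero diagonal entries,
\[
\EE_xy_iy_j=\tfrac2\pi\sqrt{\Pi_{ii}\Pi_{jj}}\arcsin\big(\Pi_{ij}/\sqrt{\Pi_{ii}\Pi_{jj}}\big).
\]
The Taylor coefficients of $\arcsin$ are nonnegative, so the Schur product theorem gives $\EE_xyy^\top\succeq\frac2\pi\Pi$. Thus $\|ND\Pi^{1/2}\|_F^2\le\frac\pi2(\lambda\tr\Pi+\Psi_0)$. By homogeneity, \eqref{eq:flat} holds with $\Psi_N=\frac\pi2\Psi_0$, and $\EE\Psi_N\le4\pi\alpha\|N\|_F^2$.

\step{Step 3: Splitting the spectrum.}
Split the SVD of $E$ as
\begin{equation}\label{eq:split}
E=E_1+E_2+E_3
\end{equation}
according to the indices $j\le d$, $d<j\le m$ and $j>m$. The three column spaces are orthogonal. Moreover $\|E_1\|_F^2=ds_d^2$, $\|E_2\|_2\le s_d$, $\|E_2\|_F^2\le ms_m^2$ and $\|E_3\|_2\le s_m$. Use $\Pi\preceq I$ for $E_1$, \eqref{eq:flat} for $E_2$, and $\tr\Pi\le d$ for $E_3$ to get
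\[
F\le\|E_1D\|_F^2+4\alpha ds_d^2+\frac{64\ell}{\alpha}\Psi_{E_2}+ds_m^2 .
\]
Since $\ell m\le d$, it follows that $\EE F\le5\alpha ds_d^2+833\,ds_m^2$. Finally, $\EE a^2=\alpha\|PE\|_F^2\le\alpha ds_d^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prune}}
\begin{proof}
Put $Q=I-P$, $B_t=LV^\top D_t$, $W_t=ED_t$ and $\tau=\alpha\delta^2/4$. Then $H_t=B_t+W_t$, $P_tH_t=H_t\Pi_t$ and $D_t\Pi_t=D\Pi_t=\Pi_t$.

\step{Step 1: The noise is small on average.}
A column receives charge at most one per round, and none after its total reaches one. So $\bar\Pi=T^{-1}\sum_t\Pi_t$ has diagonal entries at most $2/T\le64\ell/\alpha$, and it is admissible in \eqref{eq:aF}. With $b_t=\|W_t\Pi_t\|_F$ we obtain
\[
T^{-1}\sum_tb_t^2=\|ED\bar\Pi^{1/2}\|_F^2\le F .
\]

\step{Step 2: Each round approximates its own signal.}
Since $H_t\Pi_t$ is a best approximation of $H_t$ of rank at most $d$,
\[
\|PH_t(I-\Pi_t)\|_F^2+\|QW_t(I-\Pi_t)\|_F^2=\|H_t-H_t\Pi_t\|_F^2\le\|H_t-PH_t\|_F^2=\|QW_t\|_F^2 .
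\]
Hence $\|PH_t(I-\Pi_t)\|_F\le\|QW_t\Pi_t\|_F\le b_t$. Now
\[
B_t-H_t\Pi_t=\big[PH_t(I-\Pi_t)-PW_t\big]-QW_t\Pi_t,
\]
and $\|PW_t\|_F\le a$. Therefore $f_t:=\|B_t-H_t\Pi_t\|_F^2/\tau\le((a+b_t)^2+b_t^2)/\tau$. By Step~1,
\begin{equation}\label{eq:fbar}
\bar f:=T^{-1}\sum_tf_t\le\frac{2a^2+3F}{\tau}\le\frac{12(a^2+F)}{\alpha\delta^2}.
\end{equation}
Multiplying $B_t-H_t\Pi_t$ by $I-P_t$ on the left, or by $I-\Pi_t$ on the right, also gives
\begin{equation}\label{eq:sides}
\|(I-P_t)B_t\|_F^2\le\tau f_t,\qquad\|B_t(I-\Pi_t)\|_F^2\le\tau f_t .
\end{equation}

\step{Step 3: Left and right subspaces.}
Let $r$ be the number of eigenvalues of $V^\top D_TV$ below $\alpha/4$. For $t\le T$, the matrix $Y_t=V^\top D_tV\succeq V^\top D_TV$ has at most $r$ such eigenvalues. So there is a subspace of $\RR^d$ of codimension at most $r+r_1$ on which $\|LY_t^{1/2}x\|_2^2\ge\delta^2\|Y_t^{1/2}x\|_2^2\ge\tau\|x\|_2^2$. As $B_tB_t^\top=LY_tL^\top$, at least $d-r-r_1$ singular values of $B_t$ are at least $\sqrt\tau$.

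The corresponding left singular vectors lie in the range of $P$. The first bound in \eqref{eq:sides} therefore gives
\begin{equation}\label{eq:left}
\|(I-P_t)P\|_F^2\le r+r_1+f_t .
\end{equation}
Let $Z_t$ project onto the corresponding right singular vectors. The second bound in \eqref{eq:sides} gives $\tr(\Pi_tZ_t)\ge d-r-r_1-f_t$.

Let $X_t$ project onto the left singular vectors of $D_tV$ whose squared singular value is at least $\alpha/4$. Since $\frac\alpha4X_t\preceq D_tVV^\top D_t$, we have $(X_t)_{ii}\le4\ell/\alpha$. The range of $Z_t$ lies in the column space of $D_tV$, in which the range of $X_t$ has codimension at most $r$. Thus $\tr(\Pi_tX_t)\ge\tr(\Pi_tZ_t)-r$, and
\begin{equation}\label{eq:right}
\|(I-X_t)\Pi_t\|_F^2=\tr\Pi_t-\tr(\Pi_tX_t)\le2r+r_1+f_t .
\end{equation}

\step{Step 4: Few columns are deleted.}
Suppose column $i$ is present in $D$ but not in $D_T$. Since $(\Pi_t)_{ii}=\|e_i^\top\Pi_t\|_2^2$,
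\[
1\le\sum_{t<T}(\Pi_t)_{ii}\le\frac{8\ell(T-1)}{\alpha}+2\sum_{t<T}\|e_i^\top(I-X_t)\Pi_t\|_2^2 .
\]
The first term on the right is at most $1/4$, because $T-1\le\alpha/(32\ell)$. Summing over these $i$ and using \eqref{eq:right} gives
\[
\tr(D-D_T)\le\frac83\sum_{t<T}(2r+r_1+f_t)\le\frac83(T-1)(2r+r_1+2\bar f).
\]
The last step uses $T\le2(T-1)$ for $T\ge2$, and is trivial for $T=1$. Lemma~\ref{lem:cover} with $K=D_T$ now yields $r\le r_0+\frac13(2r+r_1+2\bar f)$, that is,
\begin{equation}\label{eq:r}
r\le3r_0+r_1+2\bar f .
\end{equation}

\step{Step 5: Averaging.}
The matrix $\tilde P=\tilde V\tilde V^\top$ is a nearest rank-$d$ projector to $\bar P=T^{-1}\sum_tP_t$ in Frobenius norm. Hence $\|\tilde P-P\|_F\le2\|\bar P-P\|_F$. By convexity, \eqref{eq:left} and \eqref{eq:r},
\[
\|(I-\tilde P)P\|_F^2=\tfrac12\|\tilde P-P\|_F^2\le\frac4T\sum_t\|(I-P_t)P\|_F^2\le12r_0+8r_1+12\bar f .
\]
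Together with \eqref{eq:fbar} this proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wedin}}
\begin{proof}
The claim is trivial if $r=d$. Otherwise let $G\in\RR^{d\times(d-r)}$ hold orthonormal eigenvectors of $V^\top K^2V$, with diagonal matrix of eigenvalues $\Gamma\succeq\beta I$. Then $X=KVG\Gamma^{-1/2}$ has orthonormal columns and squared row norms at most $\ell/\beta$. So $KXX^\top K$ is admissible in \eqref{eq:aF}, and $\|EKX\|_F^2\le F$. Also $\|V^\top EK\|_F\le a$.

Put $\sigma=\delta\sqrt\beta$, $B=\Sigma K$ and $N=(I-\Omega)\hat\Sigma K$, so that $\|N\|_2\le\sigma/2$. If $\Omega'$ projects onto the row space of $\Omega\hat\Sigma K$, then $N=\hat\Sigma K(I-\Omega')$. Let $x=\|(I-\Omega')X\|_F$ and $y=\|(I-\Omega)V\|_F$. From $X^\top=\Gamma^{-1/2}G^\top\Lambda^{-1}V^\top B$ we get
\[
\sigma x\le\|V^\top B(I-\Omega')\|_F\le\|V^\top N\|_F+a\le\sigma y/2+a .
\]
The matrix $BX=V\Lambda G\Gamma^{1/2}$ has $d-r$ singular values, each at least $\sigma$, and its columns lie in the span of $V$. Hence
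\[
\sigma(y-\sqrt r)\le\|(I-\Omega)BX\|_F\le\|NX\|_F+\sqrt F\le\sigma x/2+\sqrt F .
\]
Substituting the first inequality into the second gives $\frac34y\le\sqrt r+(\sqrt F+a/2)/\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $P=VV^\top$. In case (A), apply Lemma~\ref{lem:prune} with $L=V\Lambda$ and $r_1=0$. In case (B), we have $\sigma_{d+1}(H)\le\|E\|_2\le\delta\sqrt{\alpha/8}$. So Lemma~\ref{lem:wedin} applies with $K=D$, $\beta=\alpha/2$ and $k=d$, and gives
\begin{equation}\label{eq:plain}
\Delta(\hat V_H)^{1/2}\le\frac43\Big(\sqrt{r_0}+\frac{\sqrt F+a/2}{\delta\sqrt{\alpha/2}}\Big).
\end{equation}
In both cases, using Cauchy--Schwarz in case (B),
\begin{equation}\label{eq:path}
\Delta(\hat V)\le12r_0+\frac{144(a^2+F)}{\alpha\delta^2}.
\end{equation}
Part (i) follows from Lemmas~\ref{lem:cover} and~\ref{lem:noise}.

By Markov's inequality, $r_0=0$ with probability at least $1-\kappa$. By Ky Fan's maximum principle, both $a^2$ and $F$ are at most $d\,s_d(ED)^2$. So part (iii) follows from \eqref{eq:path}, and the constant $8$ from \eqref{eq:plain}.

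For part (ii) we use \cite[Theorem~6.10]{blm}: if $f$ is convex and $b$-Lipschitz on $[0,1]^p$ and the coordinates are independent, then $f\le\EE f+b\sqrt{2\nu}$ with probability at least $1-e^{-\nu}$. As functions of $\zeta\in\RR^p$, both $a$ and $\sqrt F$ are seminorms. They are bounded by $\|EV\|_{2,\infty}\|\zeta\|_2$ and $8\|E\|_2\sqrt{\ell/\alpha}\,\|\zeta\|_2$ respectively, which gives their Lipschitz constants. Apply the inequality to each, bound the means by Lemma~\ref{lem:noise}, and substitute into \eqref{eq:path} on the event $r_0=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The definition of a noise profile gives the following criterion. If $\rank E\le bk$ and $\|E\|_2^2\le\varepsilon_k^2/b$ for some $b\ge1$, then $s_j(E)\le\varepsilon_j$ for all $j$. Indeed, $s_j\le\varepsilon_k\le\varepsilon_j$ for $j\le k$, and $js_j^2\le k\varepsilon_k^2\le j\varepsilon_j^2$ for $j>k$.

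\step{Step 1: A hypercube of signals.}
Let $h=\lceil1/\ell\rceil\le2/\ell$. Then $2hd\le4p/\mu\le\min\{p,8m\}$, so we can choose $d$ disjoint blocks of $2h$ coordinates. Let $t\in[0,1/\sqrt2]$ and $\omega\in\{\pm1\}^{d\times h}$. Let the $k$-th column of $V_\omega$ equal
\[
h^{-1/2}\big(\sqrt{1-t^2}\,\mathbf 1_h,\ t\omega_{k1},\dots,t\omega_{kh}\big)
\]
on block $k$ and vanish elsewhere. Then $\|V_\omega\|_{2,\infty}^2\le1/h\le\ell$. Put $\Sigma_\omega=\delta V_\omega V_\omega^\top$.

We use Assouad's method. In block $k$, the entries $(i,h+j)$ of $V_\omega V_\omega^\top$ with $i\le h$ all equal $t\sqrt{1-t^2}\,\omega_{kj}/h$. Estimate $\omega_{kj}$ by the sign of the sum of the same $h$ entries of $\hat V\hat V^\top$. By Cauchy--Schwarz and symmetry, each wrong sign contributes at least $t^2(1-t^2)/h\ge t^2/(2h)$ to $\Delta=\frac12\|\hat V\hat V^\top-V_\omega V_\omega^\top\|_F^2$.

Draw $\omega$ uniformly, and draw an admissible $E$ independently. Suppose that flipping any one sign changes the law of $(D,H)$ by at most $v$ in total variation. Then each estimated sign is wrong with probability at least $(1-v)/2$, so
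\begin{equation}\label{eq:assouad}
\sup_{\mathcal C}\EE\Delta(\hat V)\ge dt^2(1-v)/4 .
\end{equation}

\step{Step 2: Missed directions.}
Take $E=0$ and $t^2=1/2$. A flip in block $k$ is invisible when no column of that block is sampled. So we may take $1-v=(1-\alpha)^{2h}\ge(1-\alpha)^{4/\ell}$, and \eqref{eq:assouad} gives the bound $\frac d8(1-\alpha)^{4/\ell}$.

\step{Step 3: The sampling term.}
Assume $\varepsilon_m>0$. Let $G$ be a symmetric $2h\times2h$ matrix with independent $N(0,1)$ entries on and above the diagonal. There is an absolute constant $C_1$ such that $\|G\|_2\le C_1\sqrt h$ with probability at least $9/10$. Let $E$ be block diagonal, with $d$ independent blocks distributed as $\sigma G$ conditioned on this event, where $\sigma^2=\varepsilon_m^2/(8C_1^2h)$. Then $\rank E\le8m$ and $\|E\|_2^2\le\varepsilon_m^2/8$, so $E$ is admissible.

Flipping $\omega_{kj}$ changes only the off-diagonal entries in row and column $h+j$ of block $k$. Counting each symmetric pair once, the squared changes sum to at most $4\delta^2t^2/h$. Each pair is observed with probability at most $2\alpha$. If block $k$ of the noise were not conditioned, the Kullback--Leibler divergence between the two laws of $(D,H)$ would therefore be at most
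\[
2\alpha\cdot\frac{4\delta^2t^2/h}{2\sigma^2}=\frac{32C_1^2\alpha\delta^2t^2}{\varepsilon_m^2}.
\]
Choose $t^2=\min\{1/2,\varepsilon_m^2/(64C_1^2\alpha\delta^2)\}$. By Pinsker's inequality the total variation distance is then at most $1/2$. Conditioning block $k$ moves each law by at most $1/10$, so we may take $v=7/10$. Now \eqref{eq:assouad} gives the bound $cd\min\{1,\varepsilon_m^2/(\alpha\delta^2)\}$.

\step{Step 4: The full-data term.}
Let $\Sigma_+$ and $\Sigma_-$ correspond to all signs $+1$ and all signs $-1$. All principal angles between their ranges have sine $s=2t\sqrt{1-t^2}$. Choose $t$ so that $s^2=\min\{1,\varepsilon_d^2/(2\delta^2)\}$. The matrix $E=\Sigma_--\Sigma_+$ has rank at most $2d$ and norm $\delta s$, so it is admissible. The pairs $(\Sigma_+,E)$ and $(\Sigma_-,0)$ produce identical data. Since $\Delta^{1/2}$ is a metric on subspaces, one of the two has risk at least $ds^2/4$.

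The average of the bounds from Steps 2--4 proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}
\begin{proof}
Put $c_0=10^{-5}$. If $\cR>c_0d$, the error bound follows from $\Delta\le d$. So in Steps 1--4 we assume $s_d^2\le c_0\delta^2$ and $s_m^2\le c_0\alpha\delta^2$. By the chi-square tail bound and a union bound, with probability at least $1-p^{-11}$ every pass satisfies
\[
z_i^\top M^{q-1}z_i\le x_i\le2z_i^\top M^{q-1}z_i\qquad\text{for all sampled }i .
\]
We work on this event, whose complement contributes at most $p^{-10}$ to the risk. With $\Phi=\tr M^q$ we then have $\Phi\le\tilde\Phi\le2\Phi$.

\step{Step 1: A small exceptional set.}
This construction is used only in the analysis. Take $E_2$ from \eqref{eq:split} and put $\gamma=8c_0\alpha\delta^2$. Start from $E_2D$. While the current matrix has squared spectral norm above $\gamma$, take a top right singular vector $y_t$, charge $y_t(i)^2$ to column $i$, and delete the columns whose total charge has reached one.

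After $u$ steps, $\Pi=\sum_{t\le u}y_ty_t^\top$ has trace $u$ and diagonal entries at most $2$. So \eqref{eq:flat} gives $u\gamma\le u\gamma/2+2\Psi_{E_2}$. The process therefore stops, and the set $J$ of deleted columns satisfies $|J|\le u\le4\Psi_{E_2}/\gamma$. Let $D_*$ be $D$ with the entries in $J$ zeroed. Since $\rank(\Sigma+E_1)\le2d$ and $\ell m\le d$,
\begin{equation}\label{eq:good}
\sigma_{2d+1}(\hat\Sigma D_*)^2\le\gamma+s_m^2\le\frac{\theta}{200},\qquad\frac\ell\alpha\,\EE|J|\le C\cR .
\end{equation}

\step{Step 2: The loop ends with $\|M\|_2\le\theta$.}
A pass that enlarges $\Omega_0$ reduces $\Phi$ by at least $\Phi/100$. A reweighting pass produces $0\preceq M'\preceq M$ with $\tr(M^{q-1}M')\le\tilde\Phi/4\le\Phi/2$. For a unit eigenvector $v$ of $M'$ with eigenvalue $\nu$, Jensen's inequality gives $v^\top M^{q-1}v\ge(v^\top Mv)^{q-1}\ge\nu^{q-1}$. Hence $\tr M'^q\le\tr(M^{q-1}M')\le\Phi/2$.

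Initially $\|M\|_2=\sigma_{2d+1}(\hat\Sigma D)^2\le\sigma_{d+1}(E)^2\le\delta^2$, so $\Phi\le p\delta^{2q}$. Also $\Phi>\theta^q$ whenever $\|M\|_2>\theta$. The number of passes is thus $O(\log p+q\log(16/\alpha))=O(\log^2p)$. For a large enough constant, the cap in the algorithm is not reached.

\step{Step 3: Little weight is removed.}
Consider a reweighting pass and put $M_*=\sum_{i\notin J}w_iz_iz_i^\top$. Then $M_*\preceq M$, and $\sigma_{2d+1}(M_*)\le\theta/200$ by \eqref{eq:good}. H\"older's inequality gives $\tr M^{q-1}\le p^{1/q}\Phi^{1-1/q}\le2\Phi/\theta$. By von Neumann's trace inequality,
\[
\sum_{i\notin J}w_ix_i\le2\tr(M^{q-1}M_*)\le2\sum_{j\le2d}\sigma_j(M)^q+\frac{\theta}{100}\tr M^{q-1}\le\frac{\tilde\Phi}{25}.
\]
So the pass removes weight at most $\lambda\tilde\Phi/25$ outside $J$. Inside $J$ it removes
\[
\sum_{i\in J}w_i\min\{1,\lambda x_i\}\ge\lambda\sum_{i\in J}w_ix_i(1-\lambda x_i)_+\ge\lambda\Big(\frac14-\frac1{25}\Big)\tilde\Phi,
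\]
which is more. At most $|J|$ weight can ever be removed inside $J$. Hence the final $K=\diag(\sqrt{w_i})$ satisfies $\tr(D-K^2)\le2|J|$.

\step{Step 4: The error.}
Let $k=\rank\Omega_0=O(d\log^2p)$. By Step~2, $\sigma_{k+1}(\hat\Sigma K)^2\le\|M\|_2\le\theta$. So Lemma~\ref{lem:wedin} applies with $\beta=\alpha/4$, and $r\le r_0+8\ell|J|/\alpha$ by Lemma~\ref{lem:cover}. Writing $y=\|(I-\Omega)V\|_F$, we get
\[
y^2\le C\Big(r_0+\frac{\ell|J|}{\alpha}+\frac{a^2+F}{\alpha\delta^2}\Big).
\]
The right side has mean at most $C(\cR+\kappa)$, by \eqref{eq:good} and Lemmas~\ref{lem:cover} and~\ref{lem:noise}.

Now condition on the first stage, which is independent of $D'$. We have $\Omega\hat\Sigma=LV^\top+\Omega E$ with $L=\Omega V\Lambda$, and $s_j(\Omega E)\le s_j$. Since $\sum_{j\le d}(1-\sigma_j(\Omega V)^2)=y^2$, at most $4y^2/3$ singular values of $L$ lie below $\delta/2$. Choose a rank-$d$ projector $P'$ with $P'L=L$. Then $\|(I-P')V\|_F=\|(I-P')(I-\Omega)V\|_F\le y$.

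Apply Lemmas~\ref{lem:cover}--\ref{lem:prune} to $D'$, with $\delta/2$ in place of $\delta$. They bound the conditional mean of $\|(I-\check V\check V^\top)P'\|_F^2$ by $C(\kappa+y^2+\cR)$. The triangle inequality gives $\Delta(\check V)\le2\|(I-\check V\check V^\top)P'\|_F^2+2y^2$, and the error bound follows.

\step{Step 5: The cost.}
Let $n$ and $n'$ be the two sample sizes. The matrix $M$ is applied through the vectors $z_i$ and is never formed. In one pass, the truncated SVD and the update of the $z_i$ cost $O(dpn)$. The scores cost $O(gqpn)$, and $\lambda$ is found by sorting them. There are $O(\log^2p)$ passes, and computing $\Omega$ costs $O(kpn)$.

Run the last line in an orthonormal basis of the range of $\Omega$. Forming the $k\times n'$ input costs $O(kpn')$, and the $T$ rounds cost $O(Tdkn')$. Averaging is a rank-$d$ SVD of a $k\times Td$ matrix, and returning to $\RR^p$ costs $O(pkd)$. Since $d\le\alpha p$ and $Td\le2\alpha p$, each of these has expected cost $O(k\alpha p^2)$.
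\end{proof}

\subsection{Proof of Corollary~\ref{cor:sbm}}
\begin{proof}
If the edge probabilities are at most $\rho$ and $\rho p\ge\log p$, then $\|A-\EE A\|_2\le C\sqrt{\rho p}$ with probability at least $1-1/p$ \cite[Theorem~5.2]{lr}. Also $\|\EE A-\Sigma\|_2\le\rho$, with or without self-loops. On this event, $E=A-\Sigma+\Xi$ satisfies
\[
s_d\le C\sqrt{\rho p}+\|\Xi\|_2,\qquad s_m\le C\sqrt{\rho p}+\|\Xi\|_F/\sqrt m=O(\sqrt{\rho p}).
\]
Moreover $\delta\asymp\rho p$ and $\kappa=O(1/(\alpha p))$. By Theorem~\ref{thm:main}(i), $\EE\Delta(\tilde V)$ is bounded by the stated rate.

It remains to bound the misclustered fraction by $O(\Delta)$, which is the standard argument of \cite{lr}. Choose an orthogonal $O$ with $\|\tilde VO-V\|_F^2\le2\Delta$, and let row $i$ of $X$ be the center assigned to node $i$. The matrix $V$ has $d$ distinct rows, one per community, at mutual distance at least $\sqrt{2/p}$. Optimality of $k$-means gives $\|XO-V\|_F^2\le8\Delta$.

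So at most $16p\Delta$ rows of $XO$ are at distance $1/\sqrt{2p}$ or more from the same row of $V$. Call the other nodes good. Good nodes of different communities have different centers. If every community has a good node, the $d$ centers correspond bijectively to the communities, and all good nodes are clustered correctly. Otherwise $\Delta$ is bounded below by a constant and the claim is trivial.
\end{proof}

\end{document}
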